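# A short proof of reliability for adaptive discontinuous Galerkin methods in state constrained optimal control of convection diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the reliability estimate of Yücel and Benner for the upwind symmetric interior penalty Galerkin (SIPG) discretization of Moreau-Yosida regularized state constrained control problems. As in their analysis, the boundary data are homogeneous, the norm has a positive $L^2$ weight, and the constant is independent of the mesh size, the diffusion coefficient and the interior penalty parameter. The discrete desired state is assumed to preserve element means, as $L^2$ projections do. The proof tests the coupled error equations directly. It needs no auxiliary boundary value problem, no inf-sup theorem and no coercivity of the state operator. We also obtain reliability for Lavrentiev regularization, assuming coercivity and with the square root of the consistency error in the bound. Efficiency holds for both regularizations, with one extra oscillation term in the Moreau-Yosida case.

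## 1 Introduction

We are concerned with problems of the form

$$\text{minimize } \tfrac12\|y-y^d\|^2+\tfrac\omega2\|u-u^d\|^2\quad\text{s.t.}\quad -\varepsilon\Delta y+\beta\cdot\nabla y+\alpha y=f+u,\quad y^a\le y\le y^b. \tag{1.1}$$

The multipliers of the state constraints are in general only measures [4]. One therefore often penalizes the constraints (Moreau-Yosida regularization [9]) or mixes the control into them (Lavrentiev regularization [15]).

For small $\varepsilon$ the solutions have layers, and mesh adaptation calls for error bounds that are uniform in $\varepsilon$. Yücel and Benner [18] gave such bounds for a discontinuous Galerkin (DG) method. Our subject is their reliability theorem for the Moreau-Yosida problem, [18, Thm. 4.3]. All numbering and comments refer to the preprint version of [18].

Their proof has two levels. The first follows [12] and uses the reduced cost functional and three auxiliary boundary value problems to decouple the optimality system. (The absorption in [18, (4.19)-(4.21)] lacks a small constant, but monotonicity of the penalty repairs it.) The second level is the a posteriori theorem of Schötzau and Zhu [14] for a single equation. That theorem rests on the inf-sup condition and robust quasi-interpolation of Verfürth [17], and on the averaging estimate of Karakashian and Pascal [10]. The abstract theories for control constraints by Kohls, Rösch and Siebert [11] and by Gaspoz, Kreuzer, Veeser and Wollner [7] streamline the first level. They still take the stability of the single equation as an input.

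We show that neither the decoupling nor the stability of the single equation is needed. Let $e$ and $q$ be the conforming parts of the state and adjoint errors, and let $a$ be the bilinear form of the state equation. Each of the two error equations gives a value for $a(e,q)$, and comparing the two values controls $e$ and $q$ in $L^2$. From then on all zero order terms are harmless, whatever their sign, and the energy identity gives the estimate. Thus the two structural conditions [18, (2.3b), (2.4)] on the coefficients drop out. The theorem covers $\alpha=\nabla\cdot\beta=0$, and even singular state operators, for which the single equation estimate is false. The complete proof consists of Lemmas 4.1 and 4.2 and the argument following Theorem 4.3. It takes for granted only the Poincaré, trace and inverse inequalities on one triangle.

The individual devices have precedents.

- Crosswise testing is used in [1, 2, 6, 7], together with coercivity or inf-sup stability of $a$. Of these, [7] is closest to our argument.
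- We use one nodal operator both to remove jumps and to interpolate. This is the construction of Ern and Guermond [5] (see also [13]), with the estimate of [10].
- Lemma 4.2 condenses the residual computation of [14].
- Reading the convective derivative off the equation is Verfürth's idea [17].

Sections 2 and 3 state the continuous and discrete optimality systems. Section 4 proves the main theorem, and then corrected forms of the remaining estimates of [18].

## 2 Optimal control problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon with boundary $\Gamma$. We write $(\cdot,\cdot)_S$ and $\|\cdot\|_S$ for the inner product and norm of $L^2(S)$, and omit $S=\Omega$. The data satisfy

$$f,y^d,u^d\in L^2(\Omega),\quad \beta\in W^{1,\infty}(\Omega)^2,\quad \alpha,y^a,y^b\in L^\infty(\Omega),\quad y^a\le y^b,\quad \varepsilon,\omega>0.$$

As in [18, Sec. 4], we impose $y=0$ on $\Gamma$ and fix a number $r_0>0$. In [18] this number must satisfy

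$$\alpha-\tfrac12\nabla\cdot\beta\ge r_0. \tag{2.1}$$

Here it is an arbitrary positive weight, and (2.1) is assumed only in Theorem 4.4.

On $V=H_0^1(\Omega)$ let $a(w,v)=\varepsilon(\nabla w,\nabla v)+(\beta\cdot\nabla w+\alpha w,v)$. Integration by parts gives

$$a(v,v)=\varepsilon\|\nabla v\|^2+\big((\alpha-\tfrac12\nabla\cdot\beta)v,v\big). \tag{2.2}$$

### 2.1 Moreau-Yosida-based regularization

For $\delta_M>0$, the state constraints in (1.1) are replaced by the additional cost $\frac1{2\delta_M}\big(\|\max\{0,y-y^b\}\|^2+\|\min\{0,y-y^a\}\|^2\big)$. Put

$$G(w)=w+\delta_M^{-1}\big(\max\{0,w-y^b\}+\min\{0,w-y^a\}\big).$$

The optimality system for $(y,u,p)\in V\times L^2(\Omega)\times V$ is

$$a(y,v)=(f+u,v),\qquad a(v,p)=(G(y)-y^d,v)\qquad\forall v\in V, \tag{2.3}$$

$$\omega(u-u^d)+p=0. \tag{2.4}$$

At each point of $\Omega$, $G$ is a continuous piecewise affine function of $w$ with slopes $1$ and $1+\delta_M^{-1}$. Hence

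$$(G(w)-G(w'),w-w')\ge\|w-w'\|^2,\qquad \|G(w)-G(w')\|\le(1+\delta_M^{-1})\|w-w'\|. \tag{2.5}$$

### 2.2 Lavrentiev-based regularization

For $\delta_L>0$, the constraints become $y^a\le\delta_Lu+y\le y^b$. We split the adjoint into $\bar p+\bar\lambda$ as in [8, 18]. Then (2.3) holds with $G$ the identity and $\bar p$ in place of $p$. Moreover, there are nonnegative $\lambda^a,\lambda^b\in L^2(\Omega)$ such that $\lambda=\lambda^b-\lambda^a$ and $\bar\lambda\in V$ satisfy

$$a(v,\bar\lambda)=(\lambda,v)\quad\forall v\in V,\qquad \omega(u-u^d)+\bar p+\bar\lambda+\delta_L\lambda=0, \tag{2.6}$$

$$(\lambda^a,y^a-\delta_Lu-y)=(\lambda^b,\delta_Lu+y-y^b)=0. \tag{2.7}$$

## 3 Discretization of the optimal control problem

Let $\mathcal T_h$ be a conforming shape-regular mesh of closed triangles $K$ with diameters $h_K$. Its edges $E$, of length $h_E$, form the set $\mathcal E_h$, and the interior edges form $\mathcal E_h^0$. Let $V_h$ be the space of discontinuous piecewise affine functions. We denote by $\Pi_0$ and $\Pi_1$ the $L^2$ projections onto the piecewise constants and onto $V_h$. Derivatives of discrete functions are taken elementwise.

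On $\partial K$, let $\mathbf n_K$ be the outer normal and $w^e$ the exterior trace, with $w^e=0$ on $\Gamma$. Put $[\![w]\!]=(w-w^e)\mathbf n_K$. On interior edges put $[\![\nabla w]\!]=(\nabla w-\nabla w^e)\cdot\mathbf n_K$ and $\{\!\{\nabla w\}\!\}=\frac12(\nabla w+\nabla w^e)$. On $\Gamma$ put $\{\!\{\nabla w\}\!\}=\nabla w$. With $\partial K^-=\{x\in\partial K:\beta\cdot\mathbf n_K<0\}$ and $\sigma\ge1$, the upwind SIPG form is

$$\begin{aligned}a_h(w,v)={}&\varepsilon(\nabla w,\nabla v)+(\beta\cdot\nabla w+\alpha w,v)+\sum_K\big(\beta\cdot\mathbf n_K(w^e-w),v\big)_{\partial K^-}\\&+\sum_{E\in\mathcal E_h}\Big(\frac{\sigma\varepsilon}{h_E}([\![w]\!],[\![v]\!])_E-(\{\!\{\varepsilon\nabla w\}\!\},[\![v]\!])_E-(\{\!\{\varepsilon\nabla v\}\!\},[\![w]\!])_E\Big).\end{aligned}$$

Let $f_h,y_h^d,u_h^d,\alpha_h\in V_h$ and $\beta_h\in V_h^2$ approximate the data. They are arbitrary, except that

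$$\Pi_0y_h^d=\Pi_0y^d. \tag{3.1}$$

### 3.1 Discretization of the Moreau-Yosida-based problem

The discrete optimality system for $(y_h,u_h,p_h)\in V_h^3$ is

$$a_h(y_h,v)=(f+u_h,v),\qquad a_h(v,p_h)=(G(y_h)-y_h^d,v)\qquad\forall v\in V_h, \tag{3.2}$$

$$\omega(u_h-u_h^d)+p_h=0. \tag{3.3}$$

The last equation holds pointwise because all its terms belong to $V_h$.

### 3.2 Discretization of the Lavrentiev-based problem

Now (3.2) holds with $G$ the identity and $\bar p_h$ in place of $p_h$. The functions $\lambda_h=\lambda_h^b-\lambda_h^a$ and $\bar\lambda_h$ in $V_h$ satisfy

$$a_h(v,\bar\lambda_h)=(\lambda_h,v)\quad\forall v\in V_h,\qquad \omega(u_h-u_h^d)+\bar p_h+\bar\lambda_h+\delta_L\lambda_h=0, \tag{3.4}$$

$$(\lambda_h^a,y^a-\delta_Lu_h-y_h)=(\lambda_h^b,\delta_Lu_h+y_h-y^b)=0. \tag{3.5}$$

The sign and feasibility conditions that complete this system are not needed in the estimates.

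**Remark 3.1** The choice of $y_h^d$ is left open in [18], but its theorem needs a condition such as (3.1). Take $f=u^d=0$, approximated exactly, together with $-y^a=y^b=y^d=1$ and $y_h^d=0$. Then zero solves (3.2)-(3.3), and the right-hand side of (4.9) below tends to zero under refinement. The exact solution, however, is not zero. For arbitrary $y_h^d$, our proofs remain valid if $\|\Pi_0(y^d-y_h^d)\|$ is added to $\theta^p$, since (3.1) is used only in (4.3).

## 4 The residual-type error estimator

The error is measured by $N(w)=|||w|||+|w|_A$ for $w\in V+V_h$, where

$$|||w|||^2=\varepsilon\|\nabla w\|^2+r_0\|w\|^2+\sum_{E\in\mathcal E_h}\frac{\sigma\varepsilon}{h_E}\|[\![w]\!]\|_E^2,$$

$$|w|_A^2=|\beta w|_*^2+\sum_{E\in\mathcal E_h}\Big(r_0h_E+\frac{h_E}\varepsilon\Big)\|[\![w]\!]\|_E^2,\qquad |\beta w|_*=\sup_{0\ne v\in V}\frac{(\beta w,\nabla v)}{|||v|||}.$$

Let $J(w)^2$ be the sum of the two edge sums in these formulas. For a triangle or edge $S$, put $\rho_S=\min\{h_S\varepsilon^{-1/2},r_0^{-1/2}\}$. Since $\Delta y_h=\Delta p_h=0$ on each triangle, the element residuals are

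$$R^y=f_h+u_h-\beta_h\cdot\nabla y_h-\alpha_hy_h,\qquad R^p=G(y_h)-y_h^d+\beta_h\cdot\nabla p_h-(\alpha_h-\nabla\cdot\beta_h)p_h.$$

For $z\in\{y,p\}$ the estimator is

$$(\eta^z)^2=\sum_K\rho_K^2\|R^z\|_K^2+\sum_{E\in\mathcal E_h^0}\varepsilon^{-1/2}\rho_E\|[\![\varepsilon\nabla z_h]\!]\|_E^2+J(z_h)^2.$$

The data errors are $\theta^u=\omega^{1/2}\|u^d-u_h^d\|$ and

$$(\theta^y)^2=\sum_K\rho_K^2\big(\|f-f_h\|_K^2+\|(\beta-\beta_h)\cdot\nabla y_h\|_K^2+\|(\alpha-\alpha_h)y_h\|_K^2\big),$$

$$(\theta^p)^2=\sum_K\rho_K^2\big(\|y^d-y_h^d\|_K^2+\|(\beta-\beta_h)\cdot\nabla p_h\|_K^2+\|(\alpha-\alpha_h-\nabla\cdot(\beta-\beta_h))p_h\|_K^2\big).$$

In the Lavrentiev case, $G$ is the identity and $\bar p$ replaces $p$ throughout.

These are the quantities of [18], with two misprints corrected according to their source [14] (see also [3, Sec. 4]). The preprint has $\|\varepsilon\nabla w\|^2$ for $\varepsilon\|\nabla w\|^2$, and $\rho_K$ for $\rho_K^2$ in $(\eta^z)^2$. As $\rho_K^2\le r_0^{-1/2}\rho_K$, our upper bounds also hold with the printed weight $\rho_K$.

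We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the shape regularity, $\|\alpha\|_{L^\infty}$, $\|\beta\|_{W^{1,\infty}}$, $r_0$, $\omega$ and $\delta_M$. In particular, $C$ is independent of the mesh sizes, $\varepsilon$ and $\sigma$. The notation $A=O(B)$ means $|A|\lesssim B$. Note that $\|w\|\lesssim|||w|||$.

For $v\in H^1(K)$, an edge $E\subset\partial K$ and $0<\ell\le h_K$, the Poincaré and trace inequalities read

$$\|v-\Pi_0v\|_K\le\min\{\|v\|_K,h_K\|\nabla v\|_K\},\qquad \|v\|_E^2\lesssim\ell^{-1}\|v\|_K^2+\ell\|\nabla v\|_K^2. \tag{4.1}$$

(For the second, apply the divergence theorem to $v^2(x-x_E)$, where $x_E$ is the vertex opposite $E$.) Taking $\ell=\varepsilon^{1/2}\rho_E$ gives, for $v\in V$,

$$\sum_{E\in\mathcal E_h}\varepsilon^{1/2}\rho_E^{-1}\|v\|_E^2\lesssim\|v\|_\rho^2:=\varepsilon\|\nabla v\|^2+\sum_K\rho_K^{-2}\|v\|_K^2. \tag{4.2}$$

The Poincaré inequality and (3.1) give

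$$(y^d-y_h^d,v)=(y^d-y_h^d,v-\Pi_0v)=O(\theta^p|||v|||). \tag{4.3}$$

For each interior vertex $x$, choose a triangle $K_x\ni x$. Define $I:V_h\to V_h\cap V$ by $Iw(x)=w|_{K_x}(x)$ at interior vertices and $Iw(x)=0$ at boundary vertices.

**Lemma 4.1** *For $w\in V_h$ and $v\in V$,*

$$N(w-Iw)\lesssim J(w),\qquad \|v-I\Pi_0v\|_\rho\lesssim|||v|||.$$

*Proof.* Let $x$ be a vertex of $K$. Walk around $x$ from $K$ to $K_x$, or out of $\Omega$ if $x\in\Gamma$. This writes $w|_K(x)-Iw(x)$ as a sum of boundedly many jumps of $w$ at $x$. By scaling,

$$\|w-Iw\|_K^2+h_K^2\|\nabla(w-Iw)\|_K^2\lesssim\sum_{E\cap K\ne\emptyset}h_E\|[\![w]\!]\|_E^2. \tag{4.4}$$

The first claim follows by summation, because $\sigma\ge1$, $[\![Iw]\!]=0$ and $|\beta(w-Iw)|_*\lesssim\varepsilon^{-1/2}\|w-Iw\|$.

Let $\Omega_K$ be the union of the triangles meeting $K$, and put $m_K=\min\{\|v\|_{\Omega_K},h_K\|\nabla v\|_{\Omega_K}\}$. Every edge meeting $K$ satisfies $h_E^{1/2}\|[\![\Pi_0v]\!]\|_E\lesssim m_K$. Here the bound by the first entry of the minimum follows by scaling, and the bound by the second from $[\![\Pi_0v]\!]=[\![\Pi_0v-v]\!]$ and (4.1). Thus (4.1) and (4.4) with $w=\Pi_0v$ yield

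$$\|v-I\Pi_0v\|_K+h_K\|\nabla I\Pi_0v\|_K\lesssim m_K\le\rho_K\big(\varepsilon\|\nabla v\|_{\Omega_K}^2+r_0\|v\|_{\Omega_K}^2\big)^{1/2}.$$

Divide by $\rho_K$, use $h_K/\rho_K\ge\varepsilon^{1/2}$, square and sum. □

For $w\in V+V_h$ and $v\in V$, we put the convective derivative on the test function:

$$b^y(w,v)=(\varepsilon\nabla w-\beta w,\nabla v)+((\alpha-\nabla\cdot\beta)w,v),\qquad b^p(w,v)=(\varepsilon\nabla w+\beta w,\nabla v)+(\alpha w,v). \tag{4.5}$$

If $w\in V$, these equal $a(w,v)$ and $a(v,w)$, respectively. By the definition of $N$,

$$|b^z(w,v)|\lesssim N(w)\,|||v|||. \tag{4.6}$$

**Lemma 4.2** *Let (3.2) hold. Then the residuals*

$$\mathcal R^y(v)=(f+u_h,v)-b^y(y_h,v),\qquad \mathcal R^p(v)=(G(y_h)-y_h^d,v)-b^p(p_h,v)$$

*satisfy $|\mathcal R^z(v)|\lesssim(\eta^z+\theta^z)|||v|||$ for all $v\in V$.*

*Proof.* Elementwise integration by parts gives

$$\mathcal R^z(v)=(R^z,v)-\sum_{E\in\mathcal E_h^0}([\![\varepsilon\nabla z_h]\!],v)_E+O\big((\theta^z+J(z_h))\|v\|_\rho\big). \tag{4.7}$$

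The remainder consists of data differences occurring in $\theta^z$, tested with $v$, and of $\pm\sum_E(\beta\cdot[\![z_h]\!],v)_E$. The latter sum is bounded using (4.2) and $\varepsilon^{-1/2}\rho_E\le h_E/\varepsilon$. By (4.7), (4.2) and the Cauchy-Schwarz inequality,

$$|\mathcal R^z(v)|\lesssim(\eta^z+\theta^z)\|v\|_\rho\qquad\forall v\in V. \tag{4.8}$$

Now let $v_h=I\Pi_0v$, which has no jumps. The upwind term of $a_h(v_h,p_h)$ vanishes. That of $a_h(y_h,v_h)$ equals $-\sum_E(\beta\cdot[\![y_h]\!],v_h)_E$, and cancels the edge terms from integrating $(\beta\cdot\nabla y_h,v_h)$ by parts. For both values of $z$, (3.2) therefore gives

$$\mathcal R^z(v_h)=-\sum_{E\in\mathcal E_h}(\{\!\{\varepsilon\nabla v_h\}\!\},[\![z_h]\!])_E=O\big(J(z_h)\,\varepsilon^{1/2}\|\nabla v_h\|\big),$$

where the bound uses scaling and $\sigma\ge1$. Add (4.8) for $v-v_h$. By Lemma 4.1, $\|v-v_h\|_\rho+\varepsilon^{1/2}\|\nabla v_h\|\lesssim|||v|||$, and the claim follows. □

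### 4.1 Reliability estimates

The main theorem is [18, Thm. 4.3], without its two structural conditions on the coefficients.

**Theorem 4.3** *Let $r_0>0$, $\sigma\ge1$ and (3.1) hold. If $(y,u,p)$ solves (2.3)-(2.4) and $(y_h,u_h,p_h)$ solves (3.2)-(3.3), then*

$$\|u-u_h\|+|||y-y_h|||+|y-y_h|_A+|||p-p_h|||+|p-p_h|_A\lesssim\eta^y+\theta^y+\eta^p+\theta^p+\theta^u. \tag{4.9}$$

*Proof.* Denote the right-hand side by $\zeta$, and set

$$e=y-Iy_h,\qquad q=p-Ip_h,\qquad d=u-u_h,\qquad g=G(y)-G(Iy_h),\qquad X=|||e|||+|||q|||.$$

By Lemma 4.1,

$$N(y_h-Iy_h)+N(p_h-Ip_h)\lesssim\zeta, \tag{4.10}$$

so it suffices to bound $\|d\|+N(e)+N(q)$. For $v\in V$, (2.3) gives

$$\begin{aligned}a(e,v)-(d,v)&=\mathcal R^y(v)+b^y(y_h-Iy_h,v),\\ a(v,q)-(g,v)&=\mathcal R^p(v)+b^p(p_h-Ip_h,v)+(G(Iy_h)-G(y_h),v)+(y_h^d-y^d,v).\end{aligned}$$

By Lemma 4.2, (4.6), (4.10), (2.5) and (4.3), these error equations read

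$$a(e,v)=(d,v)+O(\zeta|||v|||),\qquad a(v,q)=(g,v)+O(\zeta|||v|||). \tag{4.11}$$

Subtracting (3.3) from (2.4), we also have

$$\|d+\omega^{-1}q\|=\|u^d-u_h^d+\omega^{-1}(p_h-Ip_h)\|\lesssim\zeta. \tag{4.12}$$

Take $v=q$ in the first equation of (4.11) and $v=e$ in the second. Both left-hand sides equal $a(e,q)$. Hence, by (2.5) and (4.12),

$$\|e\|^2+\omega^{-1}\|q\|^2\le(g,e)+\omega^{-1}\|q\|^2\lesssim\zeta X. \tag{4.13}$$

Next take $v=e$ in the first equation and $v=q$ in the second. Using (2.2), (4.12), $\|g\|\lesssim\|e\|$ and finally (4.13), we obtain

$$X^2\lesssim|a(e,e)|+|a(q,q)|+\|e\|^2+\|q\|^2\lesssim\zeta X+\|e\|^2+\|q\|^2\lesssim\zeta X.$$

Thus $X\lesssim\zeta$, and so $\|d\|+\|g\|\lesssim\zeta$. Finally, solving (4.5) for the convective terms and inserting (4.11) gives

$$|\beta e|_*+|\beta q|_*\lesssim X+\|d\|+\|g\|+\zeta. \tag{4.14}$$

Since $e$ and $q$ have no jumps, $N(e)+N(q)\lesssim\zeta$. □

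This completes the proof of the main theorem. The same error equations serve for the Lavrentiev problem. Let $y[u_h]\in V$ be the exact state for the control $u_h$, and let $y_h[u]\in V_h$ be the discrete state for the control $u$. The consistency error of [18], which goes back to Hoppe and Kieweg [8], is $e_{c,h}=\max\{c^a,0\}+\max\{c^b,0\}$, where

$$\begin{aligned}c^a&=(\lambda_h^a,y^a-\delta_Lu-y_h[u])+(\lambda^a,y^a-\delta_Lu_h-y[u_h]),\\ c^b&=(\lambda_h^b,\delta_Lu+y_h[u]-y^b)+(\lambda^b,\delta_Lu_h+y[u_h]-y^b).\end{aligned}$$

**Theorem 4.4** *Assume (2.1) with $r_0>0$ and (3.1). Let $\sigma\ge1$ be large enough that $a_h$ is nonsingular on $V_h$. Then solutions of the systems in Sections 2.2 and 3.2 satisfy*

$$\|u-u_h\|+N(y-y_h)+N(\bar p-\bar p_h)\lesssim\eta^y+\theta^y+\eta^{\bar p}+\theta^{\bar p}+\theta^u+e_{c,h}^{1/2}.$$

*Proof.* We keep the notation of the preceding proof, with $\bar p$ for $p$ and $g=e$. The relations (4.10), (4.11) and (4.14) used neither (2.4) nor (3.3), so they still hold.

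The multipliers are treated as in [8, 18]. We have

$$(\bar\lambda,d)=a(y-y[u_h],\bar\lambda)=(\lambda,y-y[u_h]),$$

and likewise $(\bar\lambda_h,d)=(\lambda_h,y_h[u]-y_h)$. Subtract the second equations of (2.6) and (3.4), and test with $d$. By (2.7) and (3.5),

$$\big(\omega d+\bar p-\bar p_h-\omega(u^d-u_h^d),d\big)=(\lambda_h,\delta_Ld+y_h[u]-y_h)-(\lambda,\delta_Ld+y-y[u_h])=c^a+c^b.$$

With (4.10), this gives $\omega\|d\|^2+(q,d)\le e_{c,h}+O(\zeta\|d\|)$.

Comparing the two values of $a(e,q)$ in (4.11) gives $(q,d)=\|e\|^2+O(\zeta X)$. By (2.1) and (2.2), $a(v,v)\ge|||v|||^2$. Hence (4.11) also gives $|||e|||\lesssim\|d\|+\zeta$ and $|||q|||\lesssim\|e\|+\zeta$. Therefore

$$X\lesssim\|d\|+\zeta,\qquad \|d\|^2\lesssim e_{c,h}+\zeta(\|d\|+\zeta).$$

So $\|d\|+X\lesssim\zeta+e_{c,h}^{1/2}$, and (4.14) and (4.10) finish the proof. □

**Remark 4.5** The statement of [18, Thm. 4.4] has $e_{c,h}$ without the square root, although [18, (4.39)] leads to the root. No constant independent of $u^d,y^a,y^b$ makes the printed version true.

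To see this, let $\varepsilon=\alpha=r_0=\omega=\delta_L=1$, $\beta=0$ and $f=y^d=0$. Let $\chi$ be the indicator function of a triangle $K_0$ with no boundary edge, and define $s_h\in V_h$ by $a_h(v,s_h)=(\chi,v)$ for all $v\in V_h$. Take $-y^a=y^b=1-\chi$ and $u^d=s_h+\chi$, and approximate all data exactly. Then $y_h=u_h=\bar p_h=0$ with $\lambda_h=\lambda_h^b=\chi$ solves the discrete system, and all terms $\eta,\theta$ vanish.

Suppose that $u=0$. Outside $K_0$ we would have $\lambda=0$ and $\bar\lambda=s_h$. Since $s_h$ is piecewise affine, $-\Delta\bar\lambda+\bar\lambda=0$ would force $s_h=0$ there. Test the equation for $s_h$ with a nonzero affine function on a neighbor of $K_0$ that vanishes on the common edge. This shows that $s_h|_{K_0}$ vanishes at each edge midpoint. Hence $s_h=0$, which is impossible.

So $u\ne0$. Multiplying $u^d,y^a,y^b$ by $t>0$ multiplies the error by $t$ and $e_{c,h}$ by $t^2$, and the printed bound fails as $t\to0$.

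### 4.2 Efficiency estimates

The lower bounds follow from (4.7) by Verfürth's bubble function technique [16]. Put

$$(\theta^G)^2=\sum_K\rho_K^2\|G(y_h)-\Pi_1G(y_h)\|_K^2.$$

**Theorem 4.6** *Let $r_0>0$, $\sigma\ge1$ and (3.1) hold. Solutions of (2.3) and (3.2) satisfy*

$$\eta^y+\eta^p\lesssim\|u-u_h\|+N(y-y_h)+N(p-p_h)+\theta^y+\theta^p+\theta^G.$$

*In the Lavrentiev case this holds with $\bar p$ for $p$ and $\theta^G=0$.*

*Proof.* Call the right-hand side $D$. First, $J(z_h)=J(z-z_h)\lesssim D$. By (2.3),

$$\mathcal R^y(v)=b^y(y-y_h,v)-(u-u_h,v),\qquad \mathcal R^p(v)=b^p(p-p_h,v)+(G(y_h)-G(y)+y^d-y_h^d,v).$$

Both are $O(D|||v|||)$, and $|||v|||\le\|v\|_\rho$. Fix $z$. Let $R$ be $R^z$ with $G(y_h)$ replaced by $\Pi_1G(y_h)$, and let $j_E=[\![\varepsilon\nabla z_h]\!]$. Then $R$ is piecewise quadratic, $j_E$ is constant, and (4.7) gives

$$\Big|(R,v)-\sum_{E\in\mathcal E_h^0}(j_E,v)_E\Big|\lesssim D\|v\|_\rho\qquad\forall v\in V. \tag{4.15}$$

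Put $A^2=\sum_K\rho_K^2\|R\|_K^2$. Take $v|_K=\rho_K^2R\psi_K$, where $\psi_K$ is the product of the barycentric coordinates of $K$. By scaling, $A^2\lesssim(R,v)$ and $\|v\|_\rho\lesssim A$. Hence $A\lesssim D$, and (4.15) remains true without the term $(R,v)$.

For an interior edge $E$, let $\phi_1,\phi_2$ be the hat functions of its endpoints. Put $\ell=\varepsilon^{1/2}\rho_E\le h_E$ and

$$\psi_E=\phi_1\phi_2\max\{0,1-\operatorname{dist}(\cdot,E)/\ell\}.$$

This function vanishes on all other edges and has mean $1/6$ on $E$. Its support has area $O(h_E\ell)$ and its gradient is $O(1/\ell)$, so $\|\psi_E\|_\rho^2\lesssim h_E\varepsilon^{1/2}\rho_E^{-1}$.

Put $B^2=\sum_E\varepsilon^{-1/2}\rho_E\|j_E\|_E^2$ and $v=\sum_E\varepsilon^{-1/2}\rho_Ej_E\psi_E$, with sums over $\mathcal E_h^0$. Then $\sum_E(j_E,v)_E=B^2/6$ and $\|v\|_\rho\lesssim B$, so $B\lesssim D$. Finally, $\eta^z\le A+\theta^G+B+J(z_h)$. □

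**Remark 4.7** This proves [18, Thm. 4.6]. It proves [18, Thm. 4.5] with the extra term $\theta^G$, which cannot be omitted if the constant is to be independent of $y^a,y^b,y^d$.

Indeed, fix the mesh and let $f=u^d=0$, approximated exactly. Choose $y^b\in V_h$ negative only in a corner of one triangle $K_0$, and a constant $y^a\le\min y^b$. Scale $y^b$ so that $s=G(0)$ has norm one, and take $y^d=y_h^d=\Pi_1s$. Then zero solves (3.2)-(3.3), and $\theta^y=\theta^p=\theta^u=0$. As the corner shrinks, $s\rightharpoonup0$ in $L^2(\Omega)$, so $\eta^p\to\rho_{K_0}>0$. On the other hand, (4.10)-(4.12) hold with $\zeta=\sup_{0\ne v\in V}(s-\Pi_1s,v)/|||v|||$, which tends to zero by compactness. By the proof of Theorem 4.3, the error tends to zero as well.

## 5 Conclusions

For homogeneous boundary data, a positive weight $r_0$ and a mean-preserving discrete desired state, the Moreau-Yosida reliability theorem of [18] follows from one nodal operator, one residual computation and two ways of testing the error equations. The coupling of state and adjoint supplies the $L^2$ control that the earlier proof obtained from coercivity. The same lemmas give the Lavrentiev bound under (2.1), and the efficiency bounds, with the corrections explained in Remarks 4.5 and 4.7. As in [18], no uniformity in $\omega$ or $\delta_M$ is claimed.
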